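# Mean Distance and the Running Time of the Distributed Auction Algorithm with Random Integer Benefits

Claude

*Autonomous unpublished manuscript*

Abstract— **The known bound on the running time of the distributed auction algorithm of Zavlanos, Spesivtsev and Pappas is proportional to the diameter $\Delta$ of the communication network. We ask which property of the network determines the running time on a random instance. Consider $n$ agents on a fixed connected network with mean distance $\mu$, and $n$ tasks with independent benefits uniform on $\{1,\dots,C\}$. Prices start at zero, the bid increment satisfies $n^{-2}\le\epsilon<1$, and agents choose at random among equally attractive tasks. We prove that, if $(\Delta/\mu)\ln^2 n\ll C\le(\mu/\Delta)\,n/\ln^9 n$, the expected number of rounds is $(\pi^2/6+o(1))\mu C$, and we identify the limiting distribution. We also give a tie-breaking rule that uses time stamps to favor tasks held by nearby agents. For $C\le n/\ln^9n$, it takes $O(\Delta\ln n+C^2\ln^9 n)$ expected rounds on every fixed connected network, so the diameter enters only additively.**

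## I. Introduction

In an auction for the assignment problem, agents bid up the prices of tasks until every agent holds a different one [2], [3]. Zavlanos, Spesivtsev and Pappas [1] showed that this works without a shared price list, provided that neighbors in a connected network exchange the highest prices they know. For $n$ agents, diameter $\Delta$, benefit range $C$ and increment $\epsilon$, they bounded the number of rounds by $O(\Delta n^2\lceil C/\epsilon\rceil)$. They also ran the algorithm with random benefits on a line, a complete network and a random network, and attributed the slowness of the line to its diameter. In this paper, we ask whether the diameter is the right explanation.

The closest average-case results that we know do not involve multi-hop communication. Naparstek and Leshem bounded the expected number of bids of a sequential auction by $O(n\log n/\log(np))$ on random bipartite graphs with edge probability $p$ [4]. They also bounded the expected duration of an auction based on carrier sensing [5]. On networks, the distributed Hungarian method has an $O(n^3)$ worst-case bound, and its average behavior was studied by simulation [6]. The target assignment results of [7] concern the travel time of robots. We know of no earlier asymptotic formula for the running time of the algorithm in [1] on any network.

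We obtain such a formula for fixed connected networks, independent benefits uniform on $\{1,\dots,C\}$, zero initial prices, $n^{-2}\le\epsilon<1$ and uniform tie-breaking. If $\mu$ is the mean distance and $(\Delta/\mu)\ln^2 n\ll C\le(\mu/\Delta)\,n/\ln^9 n$, the number of rounds $T$ satisfies
$$\mathbb ET=\Big(\frac{\pi^2}{6}+o(1)\Big)\mu C .$$
In this range, the leading term depends on neither $\Delta$ nor $\epsilon$, and the diameter can rank two networks in the wrong order. The analysis also suggests a better tie-breaking rule. On a line with $C=\lfloor n^{2/5}\rfloor$, it lowers the expected time from order $n^{7/5}$ to $O(n\ln n)$.

The formula has a simple heuristic explanation. When $u$ tasks remain free, a bidder finds a free task of benefit $C$ with probability about $u/C$. Otherwise it displaces a random agent, who learns of this about $\mu$ rounds later. Since $u$ such searches run in parallel, the next success takes about $\mu C/u^2$ rounds. A proof must account for stale prices, for agents reusing their benefits, and for searches that interfere with each other.

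Several ideas come from earlier work. The slow final phase of parallel auctions is familiar from experiments [3], and random walks were used to find augmenting paths in [8]. Proposition 3.2(a) is a description-length argument of the kind used in adaptive data analysis [9]. The constant $\pi^2/6$ is also the limiting optimal *cost* of random assignment [10], a different quantity that plays no role here.

Section II states the model, and Section III describes the bids placed on a typical instance. Section IV derives the running times and compares network topologies.

## II. Problem Formulation

Let $\mathcal G$ be a fixed, connected, undirected graph on the agents $1,\dots,n$, with distance $d$ and diameter $\Delta$. Write $\ell=\ln n$.

*Definition 2.1 (Mean Distance):* Let $d_i=\frac1n\sum_a d(i,a)$. The mean distance of $\mathcal G$ is $\mu=\frac1n\sum_i d_i$.

The triangle inequality gives $\mu\le 2d_i$ for every $i$.

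There are $n$ tasks, and $\beta_{ij}$ is the benefit of task $j$ to agent $i$. A *bid* consists of an author, a round, a task and a price. Bids on the same task are compared by price and then by author index.

The updates of [1] move information by one link per round. Accordingly, in round $t$, agent $i$ *sees* a bid placed by $a$ in round $t'<t$ if $t'+d(a,i)\le t$. An agent that sees a bid also sees everything its author saw. The local price $p_{ij}$ is the highest price that $i$ sees on $j$, or zero if it sees none. Algorithm 1 restates the algorithm of [1] in these terms.¹

**Algorithm 1** Round $t\ge0$ for agent $i$

1. Do nothing unless $t=0$ or $i$ sees a bid that beats its own latest bid.
2. Let $\nu_1\ge\nu_2$ be the two largest of the $n$ net values $\beta_{ij}-p_{ij}$. Call the tasks attaining $\nu_1$ *maximizers*.
3. Choose $j$ uniformly from a set $A$ of maximizers, using new independent randomness.
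4. Bid the price $p_{ij}+\nu_1-\nu_2+\epsilon$ on $j$.

¹ The bidding formulas in [1] are printed with the previous time index on the prices. We use the updated prices, as the almost-equilibrium inequality that follows those formulas requires.

*Definition 2.2 (Tie-Breaking):* Under the *uniform rule*, $A$ contains all maximizers. Under the *local rule*, call a task *old* if the highest bid that $i$ sees on it was placed at least $2\Delta$ rounds ago. If there are at least $L=\lceil\ell^8\rceil$ old maximizers, $A$ consists of the $L$ whose highest seen bidders are nearest to $i$, with ties resolved by task index. Otherwise $A$ contains all maximizers.

The local rule needs $n$, $\Delta$ and a time stamp on each bid. The distance to a bidder is the arrival round of its bid minus the stamp. Since [1] allows any maximizer, both rules return an optimal assignment whenever the benefits are integers and $\epsilon<1/n$.

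*Problem 1 (Typical Running Time):* Let the $\beta_{ij}$ be independent and uniform on $\{1,\dots,C\}$. Determine how the round $T$ of the last bid depends on $\mathcal G$.

We let $n\to\infty$, with $\mathcal G$, $C$ and $\epsilon$ depending on $n$, and assume throughout that
$$2\le C\le n/\ell^9,\qquad n^{-2}\le\epsilon<1. \tag{1}$$
Whenever the uniform rule is used, we also assume that
$$C\le n\mu/(\Delta\ell^9). \tag{2}$$
Every agent has others at each distance up to $\lceil\Delta/2\rceil$, so $\mu\ge\Delta^2/(8n)$. As $\mu\ge1/2$, we get $\Delta/\mu\le4\sqrt n$. Thus (2) holds on every network when $C\le\sqrt n/(4\ell^9)$.

Finally, let $R$ be the least radius such that every ball of radius $R$ contains at least $C\ell^9$ agents. Connectivity gives $R\le\min\{\Delta,C\ell^9\}$.

## III. Structure of the Bidding Process

List the bids by round, and within a round by author. Let $t_r$ be the round of bid $r$, with $t_0=0$. The *history* before a bid is the list of earlier bids. It determines the next bidder $i$, the round and the local prices. A set of bids is *predictable* if the membership of each bid is determined by the history before it. The following terms refer to the moment just before a bid.

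- A task with no bid is *free*. Any other task is *held* by the author of its highest bid. An agent holds at most one task, and is *waiting* if it holds none. The number $U$ of free tasks equals the number of waiting agents. The bidder is always waiting, and bidding continues until $U=0$.
- Let $H_i=\{j:\beta_{ij}=C\}$, $S=\{j:p_{ij}=0\}$ and $x=|H_i\cap S|$. The set $S$ contains all free tasks, and it only shrinks between successive bids of $i$.
- The bid is a *claim* if $x\ge1$, in which case $A=H_i\cap S$ under both rules. It is a *raid* if $x=0$. A claim on a free task is a *hit*.
- The bid is *early* if $|S|\ge s_0:=C\ell^3$, and *late* otherwise. Bids in round 0 are early. A task is *marked* if it has received a late bid, and *clean* if it is held and unmarked.
- A raid on a clean task is *ordinary*. All other bids, including all claims, are *exceptional*.
- An agent is *fresh* if its latest bid was early and had $(x-1)/(|S|-1)$ between $(1-\eta)/C$ and $(1+\eta)/C$, where $\eta=\ell^{-1/3}$.

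Every bid after round 0 has a *trigger*: a bid that beats the author's previous bid and that the author first sees in the current round. If there are several, we fix one.

Some task is free at every bid, so the chosen task has local price at most $C-1$. Hence an agent bids at most $C/\epsilon$ times on each task, and there are at most $n^5$ bids in total.

A bid $r$ on a held task has a *loser*, namely whichever of the bidder and the previous holder is left waiting. Its *wait* $W_r$ is the number of rounds from $t_r$ until the loser's next bid. This is at most the distance between the two agents. Put $W_r=0$ for a bid on a free task.

Let $I$ be a block of consecutive bids with $U\le v$, and let $U_r$ be the value of $U$ before bid $r$. Then
$$\Big|\sum_{r\in I}U_r(t_r-t_{r-1})-\sum_{r\in I}W_r\Big|\le v\Delta. \tag{3}$$
Indeed, the first sum is the total waiting time during the block. Compared with the second, it includes parts of at most $v$ waits begun before the block, and omits parts of at most $v$ waits completed after it.

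We use three filtrations. Before a bid, $\mathcal F^0$ records the history and $\min\{x,2\}$ for each earlier bid. The filtration $\mathcal F^1$ also records the earlier values of $x$, and $\mathcal F^2$ records the history and all benefits.

*Proposition 3.1:* Let $i$ be the next bidder. Let $S^-$, $x^-$ and $j^-$ be the zero-price set, the count and the task of its previous bid, and put $B=S^-\setminus\{j^-\}$. If there is no previous bid, let $B$ contain all tasks and put $x^-=0$.

(a) Given $\mathcal F^0$ or $\mathcal F^1$, and given that the bid is a claim, its task is uniform on $S$. In particular, it is a hit with probability $U/|S|$.

(b) If $i$ is fresh, then
$$\frac{U}{|S|+C/(1-\eta)}\le \mathbb P(\text{hit}\mid\mathcal F^1)\le\frac{(1+\eta)U}{C}.$$

(c) For every $j\in S$,
$$\mathbb P(j\in H_i\mid\mathcal F^0)\le\frac1C+\frac{\mathbf 1\{x^-\ge2\}}{|B|}.$$
Moreover, $\mathbb P(x\ge2\mid\mathcal F^0)\le(|S|/C)\,\mathbb P(x\ge1\mid\mathcal F^0)$.

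*Proof:* Given the benefits, the probability of a record is a product of one factor for each bid. Each factor depends only on the row of benefits of that bid's author. The tasks in $B$ had local price zero at all earlier bids of $i$ and were never chosen by $i$. So the factors of $i$ are invariant under permutations of its benefits on $B$, and these benefits are conditionally exchangeable. Since $S\subseteq B$, this proves (a).

For (b), given $\mathcal F^1$, the set $H_i\cap B$ is a uniform subset of $B$ of density $\rho=(x^--1)/|B|$. Therefore
$$\frac{\rho|S|}{1+\rho|S|}\le1-(1-\rho)^{|S|}\le\mathbb P(x\ge1\mid\mathcal F^1)\le\rho|S|.$$
Multiplying by $U/|S|$ gives the result.

For (c), both bounds are immediate at a first bid. If an earlier bid of $i$ had $x\le1$, then $H_i\cap B$ is empty and both are trivial. Otherwise, the factor of the $k$th bid of $i$, with task $j_k$ and count $x_k$, is $\mathbf 1\{j_k\in H_i,\ x_k\ge2\}/x_k$.

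Condition on all benefits except $\beta_{ij}$, and suppose that $H_i$ meets $B\setminus\{j\}$. Then the constraints $x_k\ge2$ hold for every value of $\beta_{ij}$, and setting $\beta_{ij}=C$ only lowers the factors. Thus $j\in H_i$ has conditional probability at most $1/C$. The remaining case, $H_i\cap B=\{j\}$, has probability at most $1/|B|$ by symmetry. This gives the first bound. For the second, sum over $j\in S$ the probability that $j\in H_i$ and $H_i$ meets $S\setminus\{j\}$. ∎

We next collect three events of high probability. The first concerns the following *weights* $g$, each of which maps tasks to $[0,1]$ and is determined by the history:

- the indicators of $S$, of the marked tasks, of the unmarked tasks, of the clean tasks, and of the clean tasks whose holder is within distance $R$ of the bidder $i$;
- the two functions that equal $d(i,a)/\Delta$ and $d_a/\Delta$, respectively, on a clean task held by $a$, and vanish on other tasks.

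The second event concerns competing bids. Fix a bid of agent $i$, with candidate set $A$. A bid by another agent, earlier or later, is *unaware* if its author does not see the fixed bid. For $j\in A$, let $\tau(j)\le\infty$ be the first round in which $i$ sees an unaware bid on $j$ priced above the present $p_{ij}$. The fixed bid, placed on $j$, is *lucky* if $\tau(j')\le\tau(j)$ for at least half of the tasks $j'\in A$. If a lucky bid is followed by one with an unaware trigger, then by that time $i$ has seen the price rise on at least half of $A$.

*Proposition 3.2:* Let $K=\lceil200\ell\rceil$. There is an event $\mathcal E$ of probability $1-O(n^{-10})$ on which the following hold.

(a) Suppose that all bids so far have price $\epsilon$ or $2\epsilon$, and that the next bidder $i$ has bid $k$ times. For each weight $g$, with $\gamma=\frac1C\sum_jg(j)$ and $D=(k+1)\ell$,
$$\sum_{j\in H_i}g(j)=\gamma+O\big(\sqrt{\gamma D}+D\big). \tag{4}$$

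(b) Any $K$ successive bids of one agent include at least $K/4$ lucky ones.

(c) Fresh agents place $O(C\ell^4)$ late bids in total.

*Proof:* Let the independent random variable $\xi_{a,k}$ make the choice at the $k$th bid of agent $a$.

For (a), fix $i$, and condition on the benefits and random choices $\xi_{a,\cdot}$ of all other agents. There are at most $(2n)^k$ possible lists of tasks and prices for the first $k$ bids of $i$. Each list determines the history up to the next bid of $i$, and hence $g$, without reference to the benefits of $i$. For a fixed $g$, Bernstein's inequality bounds the probability of a deviation above $\sqrt{2\gamma z}+z$ by $2e^{-z}$. Take $z=k\ln(4n)+11\ell$, and sum over the lists, $k$, $i$ and the weights.

For (b), condition on all benefits and on all $\xi_{a,\cdot}$ with $a\ne i$. Suppose that the $k$th bid of $i$ occurs in round $t$. Before round $t+d(i,a)$, agent $a$ sees only unaware bids and the first $k-1$ bids of $i$. By induction on the round, the unaware bids are therefore determined by $\xi_{i,1},\dots,\xi_{i,k-1}$. The same holds for $t$, $A$ and $\tau$.

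Given these variables, the $k$th bid is lucky with probability at least $1/2$. Count bids that never occur as lucky. By the Azuma–Hoeffding inequality, a given run of $K$ bids violates (b) with probability at most $e^{-K/8}\le n^{-25}$. There are at most $n^6$ runs to consider.

For (c), let $N$ count the late bids placed so far by fresh agents. By Proposition 3.1(b), each is a hit with conditional probability at least $U/(2s_0)$. Hence $U(1-1/(2s_0))^{-N}$ is a nonnegative supermartingale starting at $n$. By the maximal inequality, $N$ reaches $22s_0\ell$ while $U\ge1$ with probability at most $n^{-10}$. ∎

*Proposition 3.3:* On $\mathcal E$, for large $n$, the following hold.

(i) A bid has price $\epsilon$ if $x\ge2$, and price $2\epsilon$ otherwise. At a raid, the maximizers are the tasks of $H_i$ with local price $\epsilon$. They include all unmarked tasks of $H_i$, which number at least $\ell^9/2$.

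(ii) Every early bid has $x\ge2$ and leaves its author fresh. In particular, raids are late.

(iii) Each agent places at most $K$ early bids, $2\ell^3$ late claims and $K$ raids.

(iv) Before each bid, $O(C\ell^7)$ tasks are marked, and $O(\ell^7)$ of them lie in the bidder's set $H_i$.

*Proof:* We use induction along the list of bids. Let $i$ place the current bid.

By (ii), every agent that has bid late was fresh at its first late bid. Proposition 3.2(c) allows only $O(C\ell^4)$ such agents, and by (iii) each has bid at most $3\ell^3$ times. So $O(C\ell^7)=o(n)$ tasks are marked. Applying (4) with $D=O(\ell^4)$ proves (iv). It also shows that $H_i$ contains $(1+o(1))n/C\ge\ell^9/2$ unmarked tasks, and these have local price at most $\epsilon$.

Tasks outside $H_i$ have net value at most $C-1<C-\epsilon$. Thus $(\nu_1,\nu_2)$ equals $(C,C)$, $(C,C-\epsilon)$ or $(C-\epsilon,C-\epsilon)$ according as $x\ge2$, $x=1$ or $x=0$. This proves (i).

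If the current bid is early, or is the first late bid of $i$, then $i$ has bid at most $K$ times before. So (4) holds with $D=O(\ell^2)$. For an early bid it gives $x=(1+O(\ell^{-1/2}))|S|/C$, which proves (ii). For the first late bid it gives $x\le2\ell^3$. Every claim removes a task from $H_i\cap S$, so there are at most $2\ell^3$ late claims.

Suppose that the current bid is early bid number $K+1$ of $i$. Consider any of the first $K$, and the trigger of the next one. If the trigger's author had seen the bid it beat, the trigger would be a raid, and hence late. Agent $i$ sees everything that author saw, so its next bid would also be late. The trigger is therefore unaware. It follows that each of the at least $K/4$ lucky bids at least halves $H_i\cap S$. Since $n2^{-K/4}<1$, this contradicts $x\ge2$.

Suppose finally that the current bid is raid number $K+1$ of $i$. The raids of an agent are successive, because $x$ never increases, so one of the first $K$ was lucky. It had price $2\epsilon$, and no price so far is higher, so the trigger that beat it was unaware. Its candidate set lay in $H_i$ and had at least $\ell^8$ elements. At least half of these have reached price $2\epsilon$ and are marked, contradicting (iv). ∎

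The sums below have at most $n^5$ terms of size $O(n)$. The complement of $\mathcal E$ thus contributes $O(n^{-4})$ to their expectations, and we omit this error. In particular, we may sum bounds on conditional expectations that hold only on $\mathcal E$. We never condition on $\mathcal E$.

For an ordinary bid by $i$ on a task held by $a$, put $Z=d(i,a)$ and $Z'=d_a$. For an exceptional bid, put $Z=Z'=0$.

*Proposition 3.4:* On $\mathcal E$, the loser of an ordinary bid is the previous holder, who is fresh. The wait equals $Z$ unless another bid lands on that task before the loser bids again. Moreover, the following hold uniformly over raids.

(a) Given $\mathcal F^2$, the raid is exceptional with probability at most $q$. Here $q=O(1/\ell)$ under the local rule, and $q=O(\mu/(\Delta\ell^2))$ under the uniform rule.

(b) The set $H_i$ contains at least $L$ clean tasks whose holders are within distance $R$ of $i$.

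(c) Under the uniform rule, $\mathbb E[Z\mid\mathcal F^2]=(1+o(1))d_i$ and $\mathbb E[Z'\mid\mathcal F^2]=(1+o(1))\mu$.

*Proof:* The highest bid on a clean task is early and has price $\epsilon$, whereas a raid has price $2\epsilon$. This gives the first two assertions.

At a raid, $A$ consists of held tasks, of which $O(\ell^7)$ are marked. We have $|A|\ge\ell^8$ under the local rule and $|A|=(1+o(1))n/C$ under the uniform rule. Together with (2), this proves (a).

A raid is late, so $U<s_0$, and all but $O(C\ell^7)$ agents hold clean tasks. At least $(1-o(1))C\ell^9$ of these agents are within distance $R$ of $i$. Now (4), with $D=O(\ell^4)$, proves (b).

By (2), $C\ell^7\Delta=o(n\mu)$. So the sums of $d(i,a)$ and of $d_a$ over the holders of clean tasks are $(1+o(1))nd_i$ and $(1+o(1))n\mu$. For the two corresponding weights, (2) gives $\gamma\ge\ell^9/3$, and the error in (4) is $o(\gamma)$. Multiplying by $\Delta/|A|$ proves (c). ∎

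*Proposition 3.5:* Fix $\lambda>0$. Let $v\ge1$, and let $I$ be a predictable block of consecutive bids, each with $|S|\le v$ and $U\ge\lambda v$. Let $X$ be the number of exceptional bids in $I$. With constants depending on $\lambda$,
$$\mathbb E\,\#\{\text{claims in }I\}=O(v),\qquad \mathbb E|I|=O(v+C),\qquad \mathbb EX=O(v+qC).$$
Under the uniform rule, the sums over $I$ of $Z'$, $d_{\rm bidder}$, $Z$ and $W$ each have expectation $O(\Delta v+\mu C)$.

*Proof:* The block contains at most $v$ hits. By Proposition 3.1, a claim is a hit with probability at least $\lambda$. A bid by a fresh agent is a hit with probability at least $\lambda v/(v+2C)$. So we expect $O(v)$ claims and $O(v+C)$ bids by fresh agents.

With at most $v$ exceptions, each bid in $I$ is the next bid of the loser of an earlier bid in $I$, and these earlier bids are distinct. Losers of ordinary bids are fresh. Hence at most $v+X$ bids in $I$ come from agents that are not fresh, and
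$$\mathbb E|I|\le O(v+C)+\mathbb EX,\qquad \mathbb EX\le O(v)+q\,\mathbb E|I|.$$
Since $q=o(1)$, the first three estimates follow.

At most $v$ losers are still waiting at the end of $I$. The same correspondence therefore gives, on $\mathcal E$,
$$\Big|\sum_Id_{\rm bidder}-\sum_IZ'\Big|\le\Delta(v+X). \tag{5}$$
Under the uniform rule, Proposition 3.4(c) gives $\mathbb E\sum_IZ'\le2\mu\,\mathbb E|I|$ and $\mathbb E\sum_IZ\le2\,\mathbb E\sum_Id_{\rm bidder}$. Also, $\sum_IW\le\sum_IZ+\Delta X$. As $q\Delta=o(\mu)$, the remaining estimates follow. ∎

## IV. Running Time & the Role of the Network

Let $t(v)$ be the round of the bid that first makes $U\le v$, with $t(v)=0$ for $v\ge n$. Thus $T=t(1/2)$. Every bid from round $t(v)+\Delta$ onward has $|S|\le v$.

*Theorem 4.1:* Assume (1).

(a) Under the uniform rule and (2), $\mathbb ET=O(\Delta\ln n+\mu C)$. More generally, $\mathbb E\,t(V)=O(\Delta\ln n+\mu C/V)$ for every power of two $V$, with a constant independent of $V$.

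(b) Under the local rule, $\mathbb ET=O(\Delta\ln n+RC)=O(\Delta\ln n+C^2\ln^9n)$.

*Proof:* Let $v$ be a power of two with $1\le v<2n$. Let $I$ consist of the bids placed from round $t(v)+4\Delta$ onward while $U>v/2$. Proposition 3.5 applies with $\lambda=1/2$. By (3), or trivially if $I$ is empty,
$$t(v/2)-t(v)\le6\Delta+\frac2v\sum_IW. \tag{6}$$
Under the uniform rule, the expectation of the right side is $O(\Delta+\mu C/v)$. Summing over $v$ proves (a).

For (b), it suffices to show that $\mathbb E\sum_IW=O(\Delta v+RC)$. If $v\ge s_0$, this follows from $W\le\Delta$ and $\mathbb E|I|=O(v)$. So let $v<s_0$, and work on $\mathcal E$. All early bids then precede round $t(v)+\Delta$.

Consider a raid by $i$ in a round $t\ge t(v)+3\Delta$. Every clean task is old, and $i$ sees its holder's bid. By Proposition 3.4(b), the raid goes to an old task $j$ whose highest seen bidder $a$ is within distance $R$ of $i$. The bid of $a$ has price $\epsilon$, so it is a claim. Everyone saw it by round $t-\Delta$. Hence all claims on $j$ precede that round, and $i$ sees them all. Thus $a$ is the author of the highest claim ever placed on $j$, and does not depend on the raider.

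If this raid belongs to $I$, the previous holder of $j$ is either $a$ or the author of a raid that $i$ does not yet see. Such a raid occurred after round $t-\Delta\ge t(v)+3\Delta$, so its author is also within distance $R$ of $a$. In both cases $W\le2R$. Therefore
$$\sum_IW\le2R|I|+\Delta\,\#\{\text{claims in }I\}.$$
Proposition 3.5 and $R\le\Delta$ give the required bound, and summing (6) proves (b). ∎

To obtain the exact asymptotics, we use the uniform rule and assume from now on that
$$\mu C/(\Delta\ell^2)\to\infty. \tag{7}$$
In particular, $C/\ell^2\to\infty$. Fix a power of two $V$, and allow constants to depend on it.

*Proposition 4.2:* Let $Q$ be a predictable set of bids placed while $U\le V$, with $\mathbb E|Q|=o(C/\ell)$. With probability $1-o(1)$, at no bid in $Q$ does the bidder's set $H_i$ contain a free task.

*Proof:* Choose a positive integer $s$ with $\mathbb E|Q|=o(s)$ and $s=o(C/\ell)$. Apply the first bound of Proposition 3.1(c), separating the cases $|S^-|>s$ and $|S^-|\le s$. Each bid is the previous bid of at most one member of $Q$. So the expected number of offending bids is at most
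$$V\,\mathbb E\Big[\frac{|Q|}C+\frac{|Q|}s+\sum_{\text{bids with }x\ge2,\ |S|\le s}\frac2{|S|}\Big].$$
The first two terms contribute $o(1)$. By the second bound of Proposition 3.1(c), the sum has expectation at most $2/C$ times the expected number of claims with $|S|\le s$.

When $U=u$, such a claim is a hit with probability at least $u/s$, and there is at most one hit for each $u$. The expected number of these claims is therefore at most $\sum_{u\le n}s/u=O(s\ell)=o(C)$. ∎

Just after round $t(V)$, agents may still believe that many tasks are free. The next result shows that their outdated bids are unlikely to take any of the last $V$ tasks.

*Proposition 4.3:* Let $J$ be the block of bids that follow the bid making $U=V$ and precede round $t(V)+\Delta$. With probability $1-o(1)$, $J$ contains no hit.

*Proof:* We first bound the number $M$ of raids in $J$. Call a claim *interfering* if it lands on the task of some waiting agent's latest bid. There are at most $U$ such tasks. By Proposition 3.1(a), a claim is no more likely to interfere than to be a hit. So we expect at most $V$ interfering claims in $J$.

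On $\mathcal E$, divide the ordinary bids in $J$ into three classes.

1. The loser does not bid again in $J$. There are at most $V$ such bids.
2. The loser bids again in $J$, and no other bid lands on the task in between. Here $Z=W$. These waits total at most $V\Delta$, since at most $V$ agents wait at once.
3. The loser bids again in $J$, and another bid lands on the task in between. That bid is an interfering claim or an exceptional raid. It is counted only once, because a task receives at most one ordinary bid.

Proposition 3.4 and $d_i\ge\mu/2$ now give
$$\frac\mu3\,\mathbb EM\le\mathbb E\sum_JZ\le3V\Delta+q\Delta\,\mathbb EM.$$
Since $q\Delta=o(\mu)$, we obtain $\mathbb EM=O(\Delta/\mu)$.

We next count the distinct bidders in $J$. Link each bid to the next bid of its loser. This splits $J$ into at most $V$ chains. Give a bid in round $t$ the *age* $t-t(V)+1$. Ages lie in $[1,\Delta]$ and do not decrease along a chain.

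Suppose that agent $a$ holds task $j$ when $J$ begins, and consider its first bid in $J$. The trigger is a bid on $j$ in $J$, say by $i$ in round $t'$. It is no earlier than the preceding bid of the chain, which was the first to beat $a$.

If the trigger is a claim, then $i$ did not see the bid of $a$, although that bid was placed by round $t(V)$. Hence $d(i,a)\ge t'-t(V)+1$. Since $a$ bids in round $t'+d(i,a)$, the age at least doubles. This happens at most $\log_2\Delta$ times in each chain. If the trigger is a raid, charge $a$ to it. Different agents are charged to raids on different tasks.

Let $Q$ consist of the first bid in $J$ of each agent. We have shown that
$$\mathbb E|Q|\le V+V\log_2\Delta+\mathbb EM=O(\ell+\Delta/\mu)=o(C/\ell).$$
By Proposition 4.2, with probability $1-o(1)$ none of these agents has a free task of benefit $C$ at its first bid in $J$. The set of free tasks only shrinks, so none of them places a hit. ∎

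*Theorem 4.4:* Assume (1), (2) and (7), and use the uniform rule. Let $Y_1,Y_2,\dots$ be independent exponential variables of mean one. Then
$$\frac{T}{\mu C}\ \longrightarrow\ Y:=\sum_{u=1}^\infty\frac{Y_u}{u^2}\quad\text{in distribution},\qquad \frac{\mathbb ET}{\mu C}\longrightarrow\frac{\pi^2}6 .$$

*Proof:* Let $I$ contain all bids from round $t(V)+\Delta$ onward. Proposition 3.5, with $v=V$ and $\lambda=1/V$, gives $\mathbb E|I|=O(C)$ and $\mathbb EX=O(1+qC)$. Hence
$$\mathbb EX=o(C/\ell),\qquad \Delta(1+\mathbb EX)=o(\mu C). \tag{8}$$
For $1\le u\le V$, let $I_u$ be the part of $I$ placed while $U=u$. Let $N_u$ count the bids in $I_u$ by fresh agents, and put $T_u=\sum_{r\in I_u}(t_r-t_{r-1})$. Then
$$T=t(V)+\sum_{u\le V}T_u+O(\Delta).$$

We first determine the law of the $N_u$. Since $|S|\le V$, Proposition 3.1(b) shows that a bid in $I_u$ by a fresh agent is a hit with conditional probability $(1+o(1))u/C$, uniformly in the past. There is at most one hit in $I_u$, so
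$$\mathbb EN_u\le(1+o(1))\,C/u. \tag{9}$$

On $\mathcal E$, the other bids in $I$ are exactly those whose author's previous bid was late, and there are at most $V+X$ of them. By (8) and Proposition 4.2, with probability $1-o(1)$ none is a hit. On $\mathcal E$, only hits decrease $U$. Proposition 4.3 therefore shows that, with probability $1-o(1)$, every $I_u$ is nonempty and ends at its first hit by a fresh agent.

Generate the hit indicators of fresh agents from independent uniform variables, using a separate sequence for each $u$. Outside an event of probability $o(1)$, this places $N_u$ between two geometric variables with parameters $(1+o(1))u/C$. These pairs are independent for different $u$. Consequently
$$(N_u/C)_{u\le V}\longrightarrow(Y_u/u)_{u\le V}\quad\text{in distribution}. \tag{10}$$

We now convert bids into rounds. Write $\approx$ when the expected absolute difference is $o(\mu C)$. With all sums taken over $I_u$,
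$$uT_u\approx\sum W\approx\sum Z\approx\sum d_{\rm bidder}\approx\sum Z'\approx\mu|I_u|\approx\mu N_u. \tag{11}$$
Using (8) throughout, the six steps are justified as follows.

1. This is (3).
2. We have $W=Z$ except at exceptional bids, and at ordinary bids whose task later receives an exceptional bid. There are at most $2X$ of these.
3. The martingale $\sum(Z-\mathbb E[Z\mid\mathcal F^2])$ has second moment at most $\Delta\,\mathbb E\sum Z=O(\Delta\mu C)=o(\mu^2C^2)$. At raids, Proposition 3.4(c) replaces the conditional means by $d_{\rm bidder}$ with relative error $o(1)$. Claims contribute at most $\Delta X$.
4. This is (5).
5. The argument of step 3 applies to $Z'$, with $\mu$ in place of $d_{\rm bidder}$.
6. At most $V+X$ bids come from agents that are not fresh.

By (10) and (11), $(T-t(V))/(\mu C)$ converges in distribution to $\sum_{u\le V}Y_u/u^2$. By (9) and (11), its expectation is at most $\sum_{u\le V}u^{-2}+o(1)$.

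Theorem 4.1(a) and (7) give $\limsup_n\mathbb E\,t(V)/(\mu C)\le c/V$ for an absolute constant $c$. Letting $V\to\infty$ proves the convergence in distribution, and shows that $\limsup_n\mathbb ET/(\mu C)\le\pi^2/6$. Fatou's lemma gives the matching lower bound. ∎

The law of $Y$ is classical [11]: for $y>0$, $\mathbb P(Y>y)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2y}$.

The table below applies Theorem 4.4 with $C=\lfloor n^{2/5}\rfloor$, for which (2) and (7) hold in every row. The first three rows are the topologies tested in [1].

| Network | $\Delta\sim$ | $\mu\sim$ | $\mathbb ET\sim$ |
|---|---|---|---|
| Complete | $1$ | $1$ | $\pi^2C/6$ |
| Every degree equal to $n/2$ | $2$ | $3/2$ | $\pi^2C/4$ |
| Line | $n$ | $n/3$ | $\pi^2Cn/18$ |
| Square grid | $2\sqrt n$ | $2\sqrt n/3$ | $\pi^2C\sqrt n/9$ |
| Hypercube | $\log_2n$ | $\frac12\log_2n$ | $\pi^2C(\log_2n)/12$ |
| Clique with a pendant path of $\lfloor n^{1/3}\rfloor$ agents | $n^{1/3}$ | $1$ | $\pi^2C/6$ |

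The last network has a far larger diameter than the hypercube, yet it is faster by an unbounded factor. To leading order, it is as fast as the complete network.

On the line, Theorem 4.1(b) gives $O(n\ln n)$ rounds for the same $C$ under the local rule. This is within a logarithmic factor of the $\Delta$ silent rounds that the stopping test of [1] already requires.

## V. Conclusions

We determined the typical running time of the distributed auction algorithm for fixed connected networks and uniform integer benefits. Under (1), (2) and (7), with uniform tie-breaking, its leading term depends on the network only through the mean distance, and its limiting law is the same for every network. Under (1) alone, breaking ties toward nearby holders confines the diameter to an additive term $O(\Delta\ln n)$.

The results are asymptotic, and we did not optimize the powers of $\ln n$. In the range considered, every agent ends with a task of maximal benefit with high probability, so the running time measures the cost of coordination. The real benefits used in the experiments of [1] enter our model after the rounding $\beta\mapsto\lceil C\beta\rceil$, which loses at most $n/C$ in total benefit when $\epsilon<1/n$. Our proofs do not cover unrounded real benefits or time-varying networks.
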